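# The discovery boundary for sparse signals under unknown short-range Gaussian dependence

Claude

*Autonomous unpublished manuscript*

We ask how much of the power gain from dependence is available when the correlations are unknown and only one vector of $m$ normal test statistics is observed. Suppose that a proportion $m^{-\beta}$ of the means, chosen at random, are non-null, and that the correlation matrix has range of order $m^\tau$ and eigenvalues bounded away from zero and infinity. We determine the optimal power, to first order, when this matrix is known only up to permutations and sign changes within blocks of length of order $m^\tau$. If all coordinates are equally predictable from the others, the discovery boundary is the value of a nodewise square-root lasso with penalty $\sqrt{\tau/\beta}$. We then construct a procedure that rejects isolated peaks and estimates no correlation. It controls the false discovery rate for every $m$, every mean vector and every correlation matrix. It attains the optimal boundary if the blocks have a common boundary, or if the matrix is block diagonal with blocks of equal length whose order is also unknown. In the latter setting we give a necessary and sufficient condition for marginal thresholding to be optimal.

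**Keywords and phrases:** False discovery rate, Isolated peak, Marginal rule, Square-root lasso, Unknown covariance.

## 1. INTRODUCTION

Dependence affects both the validity and the efficiency of false discovery rate (FDR) procedures. The procedure of Benjamini and Hochberg [4] is valid under positive regression dependence, and under any dependence after a logarithmic correction [5]. Without the correction it can exceed its level for correlated two-sided normal tests [11, 18]. Less conservative adjustments exist when the covariance [12] or a dependency graph [20] is known.

Efficiency was studied by Xie, Cai, Maris and Li [26], following Sun and Cai [25]. They showed that the optimal rule thresholds the posterior null probabilities given all the statistics. For normal data with dependence of range $m^\tau$ and a vanishing non-null proportion $p$, they proposed to replace this joint oracle by a marginal rule, which needs no covariance matrix. The two rules are compared through the difference of their marginal false non-discovery rates (mFNR). Both rates are $O(p)$, however, so this comparison does not show what fraction of the signals each rule finds.

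The fractions can be very different. Heller and Rosset [15] and Karmakar, Heller and Rosset [17] report large gains from a known covariance. Suppose that $p=m^{-\beta}$ and that the signals have size $s\sqrt{2\log m}$. Marginal thresholding finds them if $s>\sqrt\beta$, and under independence this boundary cannot be improved [1, 2, 16]. Li and Zhong [19], using the innovated transform of Hall and Jin [13], lower it to $\sqrt{\beta/\omega}$ when the precision matrix is sparse with constant diagonal $\omega$. These gains require a covariance that is given, or estimated from replicates, or so structured that one vector reveals it, as with equicorrelation [8].

This leaves open whether the marginal rule is optimal in the situation where it is most attractive. We observe a single vector
$$
X=\mu+Z,\qquad Z\sim \mathrm N(0,\Sigma),\qquad \Sigma_{ii}=1, \tag{1}
$$
and test $\mathrm H_i^0:\mu_i=0$ for $i=1,\dots,m$. We know that $\Sigma$ has range $m^\tau$, but not which nearby statistics are correlated, and the pattern may change from place to place. Can the dependence still be used?

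The answer depends on the exponent $\tau$, which in [26] serves only as a regularity condition. Put $L=\sqrt{2\log m}$. A null statistic of size $sL$ pulls a neighbor with correlation $\rho$ to about $\rho sL$, whereas a signal has no such echo. Ordinary noise in a window of length $m^\tau$ reaches $\sqrt\tau L$. Thus, if $\rho s>\sqrt\tau$, the absence of an echo can be verified without knowing where the echo would be.

For example, suppose that each statistic has one partner, at an unknown position in its block of length about $m^\tau$, with correlation $\pm\rho$, where $0<\rho<1$. We prove that the discovery boundary is
$$
s_*=\begin{cases}\rho\sqrt\tau+\sqrt{(1-\rho^2)(\beta-\tau)},&\tau<\rho^2\beta,\\ \sqrt\beta,&\tau\ge\rho^2\beta.\end{cases} \tag{2}
$$
It moves continuously from the boundary of the joint oracle to that of the marginal rule. For $\beta=0.5$, $\rho=0.9$ and $\tau=0.1$, those boundaries are $0.31$ and $0.71$, and $s_*=0.56$.

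Section 2 gives matching upper and lower bounds for every short-range $\Sigma$ with eigenvalues bounded away from zero and infinity, known up to local relabeling. Section 3 gives a data-driven procedure that is valid in finite samples throughout model (1), and states when it is optimal. To our knowledge it is the first procedure shown to pass the marginal boundary from one vector when the positions of the correlations are unknown and unstructured. Section 4 compares it with the two oracle rules of [26], and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. ORACLE RULE WHEN THE CORRELATIONS CANNOT BE LOCATED

The power results concern sequences of models (1) as $m\to\infty$. The constants $\beta,\tau\in(0,1)$ and $\kappa,K>0$ below are fixed.

**(A)** $\mu_i=\theta_i\xi_iL$, where $\theta_i\sim\mathrm{Bernoulli}(p)$ with $p=m^{-\beta}$, and $\xi_i$ has a fixed law $H$ on $\mathbb R\setminus\{0\}$. All the $\theta_i$, the $\xi_i$ and the vector $Z$ are independent.

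**(B)** $\lambda_{\min}(\Sigma)\ge\kappa$.

**(C)** The indices are divided into consecutive blocks with lengths between $m^\tau$ and $3m^\tau$, and $\Sigma_{ij}=0$ unless $i$ and $j$ lie in the same block or in adjacent blocks.

**(D)** $\lambda_{\max}(\Sigma)\le K$.

The covariance assumptions of [26] imply (B) and (C) for large $m$. We use (D) only for lower bounds. Write $\bar H(s)=\mathrm{pr}(|\xi_1|>s)$, $\Omega=\Sigma^{-1}$, $\|x\|_A=(x^{\mathrm T}Ax)^{1/2}$ and $\rho_i=\max_{j\ne i}|\Sigma_{ij}|$.

For a rule with $R$ rejections, of which $V$ are false, let
$$
\mathrm{FDR}=E\frac{V}{R\vee1},\qquad \mathrm{mFDR}=\frac{EV}{ER},\qquad \mathrm{Pow}=\frac{E(R-V)}{mp},
$$
with $0/0=0$ throughout. If $\mathrm{mFDR}\le\alpha$ for a fixed $\alpha<1$, then $ER=O(mp)$ and $\mathrm{mFNR}=p(1-\mathrm{Pow})\{1+o(1)\}$. Comparing powers is therefore comparing mFNRs on the scale $p$.

### 2.1 The boundary

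For $s\ge0$ define
$$
D_i(s)=\min\{\|x\|_\Omega:\ x_i=s,\ |x_j|\le\sqrt\tau\ \text{ for all } j\ne i\}. \tag{3}
$$
This measures how hard it is for the noise to produce a peak of height $sL$ at $i$ with all its echoes below $\sqrt\tau L$. By Lemma 1 in the Appendix, $D_i$ increases continuously from $0$ to $\infty$. For a nonempty index set $O$, let $s_O$ be the unique solution of
$$
\frac1{|O|}\sum_{i\in O}m^{-D_i(s_O)^2}=m^{-\beta}. \tag{4}
$$
We write $s_i$ when $O=\{i\}$ and $s_*$ when $O=\{1,\dots,m\}$. Clearly $\min_{i\in O}s_i\le s_O\le\max_{i\in O}s_i$.

**Proposition 1.** *Under* (B),
$$
s_i=\min_{b:\ b_i=0}\left\{\sqrt\beta\,\mathrm{sd}(Z_i-b^{\mathrm T}Z)+\sqrt\tau\,\|b\|_1\right\}. \tag{5}
$$
*Moreover, $\max\{\sqrt{\beta/\Omega_{ii}},\sqrt{\tau\wedge\beta}\}\le s_i\le\sqrt\beta$.*

Up to the factor $\sqrt\beta$, (5) is the population version of the square-root lasso [3] with penalty $\sqrt{\tau/\beta}$. Dropping the penalty gives $\sqrt{\beta/\Omega_{ii}}$, and taking $b=0$ gives $\sqrt\beta$. In the paired example,
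$$
D_i(s)^2=s^2+(\rho s-\sqrt\tau)_+^2/(1-\rho^2),
$$
which yields (2).

### 2.2 Optimal power

We model ignorance of $\Sigma$ by revealing the matrix up to a relabeling. Let $\mathcal G_1$ be the group of signed permutation matrices that map every block to itself. When $\Sigma$ is block diagonal and the blocks have equal length, and only then, we also consider the group $\mathcal G_2$ of signed permutation matrices that map blocks onto blocks.

Let $\mathcal G$ be either group. The true covariance is $\Sigma_g=g\Sigma g^{\mathrm T}$ for an unknown $g\in\mathcal G$. The orbits $O$ of indices are the blocks for $\mathcal G_1$ and the whole index set for $\mathcal G_2$. Passing from $\Sigma$ to $\Sigma_g$ preserves (B)–(D) and the value $s_O$ of each orbit. Put
$$
\Pi(\varepsilon)=\sum_{\text{orbits }O}\frac{|O|}{m}\,\bar H(s_O+\varepsilon).
$$

Our rules reject *isolated peaks*, meaning the elements of a set
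$$
\mathcal R(t,u,w)=\{i:\ |X_i|>t,\ \ |X_j|\le u\ \text{ whenever } 0<|j-i|\le w\}. \tag{6}
$$
The case $w=0$ is marginal thresholding.

**Theorem 1.** *Assume* (A)–(C) *and fix $\varepsilon>0$. There are $u$, $w$ and thresholds $t_O$, depending on $\Sigma$ only through $\kappa$, $\tau$ and the $s_O$, with the following property. The rule that rejects $i\in O$ when $i\in\mathcal R(t_O,u,w)$ satisfies*
$$
EV=o(mp),\qquad \mathrm{Pow}\ge\Pi(\varepsilon)-o(1),
$$
*uniformly over the covariances $\Sigma_g$. In particular its mFDR tends to zero if $\liminf\Pi(\varepsilon)>0$.*

Normal statistics with correlations bounded away from $\pm1$ rarely exceed one common high level together [10]. The rule gains power because it uses two different levels, $t$ and $u$. A related comparison of statistics with their neighbors, using correlations from a reference panel, serves to detect errors in genetic data [9].

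The next theorem is the main result. It shows that no other feature of the data improves the boundary. A bar over Pow or FDR denotes the average over $g\in\mathcal G$ of its value under $\Sigma_g$.

**Theorem 2.** *Assume* (A)–(D) *and fix $\varepsilon>0$. Consider any sequence of possibly randomized rules. They may depend on $\Sigma$, the blocks, $\beta$ and $H$, but not on $g$.*

(i) *If $\mathrm{mFDR}\le\alpha$ under every $\Sigma_g$, for a fixed $\alpha<1$, then $\overline{\mathrm{Pow}}\le\Pi(-\varepsilon)+o(1)$.*

(ii) *In all cases, $\overline{\mathrm{Pow}}\le\Pi(-\varepsilon)+\{1-\Pi(-\varepsilon)\}\,\overline{\mathrm{FDR}}+o(1)$.*

The extra term in (ii) is what a rule gains by rejecting every hypothesis with a small probability; see [15, 21] for this difference between FDR and mFDR. The bounds hold for each $\Sigma$ separately. Since they bound an average over relabelings, they also bound the minimum power.

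## 3. A DATA-DRIVEN PROCEDURE

### 3.1 Finite-sample validity

The number of null isolated peaks depends on $\Sigma$ and on the neighboring means, so it cannot be read from a normal table. We use instead the fact that a set of null peaks grows rapidly when its two thresholds are relaxed, while a set of clear signals does not.

Let $M(t,u,w)=|\mathcal R(t,u,w)|$. Consider all integer quadruples $(h,t,u,w)$ such that
$$
1\le h\le t\le\lceil2L\rceil,\qquad 1\le u\le\lceil 2L\rceil,\qquad w\in\{0,1,2,4,\dots,2^{\lceil\log_2m\rceil}\}.
$$
Their number is $Q=O(\log^{5/2}m)$. Call a quadruple *stable* if
$$
Q\,e^{-ht+h^2/2}\,M(t-2h,u+2h,w)\le\alpha\,M(t,u,w). \tag{7}
$$
The *stable peak procedure* rejects the union of the sets $\mathcal R(t,u,w)$ over all stable quadruples. Its only inputs are $X$ and $\alpha$, and it takes $O(Qm)$ operations.

**Theorem 3.** *In model* (1), *for every $m\ge2$, every $\mu\in\mathbb R^m$ and every correlation matrix $\Sigma$, the stable peak procedure has $\mathrm{FDR}\le\alpha$.*

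Condition (7) is a self-consistency condition in the spirit of [6]. Its use of a count at a lower threshold recalls the null proportion estimator in [24]. Its validity under any $\Sigma$ comes from a Gaussian change of measure that moves one null statistic by $h$ and no other statistic by more than $h$.

### 3.2 Asymptotic power and optimality

From now on the level $\alpha\in(0,1)$ of the procedure may depend on $m$, provided that $\log(1/\alpha)=o(\log m)$.

**Theorem 4.** *Under* (A)–(C), *for every $\varepsilon>0$ the stable peak procedure satisfies*
$$
\mathrm{Pow}\ge\bar H(s_*+\varepsilon)-o(1),
$$
*uniformly in $\Sigma$.*

**Corollary 1.** *Assume* (A)–(D), *with $\bar H$ continuous. Suppose either that $\mathcal G=\mathcal G_2$, or that $\mathcal G=\mathcal G_1$ and $\max_Os_O-\min_Os_O\to0$ over the blocks. If $\alpha\to0$, the stable peak procedure has vanishing FDR and power at least $\bar H(s_*)-o(1)$ under every $\Sigma_g$. No rule with vanishing average FDR has average power above $\bar H(s_*)+o(1)$.*

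In these cases nothing is lost, to first order, by not knowing $\beta$, $\tau$, $H$ or the values of the correlations.

## 4. COMPARISON WITH THE MARGINAL AND JOINT ORACLE RULES

Call a rule *separable* if its $i$th decision depends on $X_i$ alone, as for the marginal oracle rule of [26]. The mFDR and power of such a rule do not depend on $\Sigma$. Theorem 2 with $\Sigma=I$ therefore bounds its power by $\bar H(\sqrt\beta-\varepsilon)+o(1)$ at any fixed mFDR level below one. Thresholding just above $\sqrt\beta L$ attains this boundary.

Whether $\sqrt\beta$ can be improved is decided by the following condition:
$$
\text{for every }\varepsilon>0,\quad \#\{i:\rho_i\le\sqrt{\tau/\beta}+\varepsilon\}\ge m^{1-\varepsilon}\ \text{ for all large } m. \tag{8}
$$

**Corollary 2.** *Assume* (A)–(C). *Then $s_*\to\sqrt\beta$ if and only if* (8) *holds.*

(i) *Suppose that* (8) *and* (D) *hold, $\mathcal G=\mathcal G_2$ and $\bar H$ is continuous. Then no rule that keeps the mFDR at a fixed level below one under every $\Sigma_g$ has average power above $\bar H(\sqrt\beta)+o(1)$.*

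(ii) *If* (8) *fails, there are $s<\sqrt\beta$ and a subsequence of $m$ with the following property. Whenever $|\xi_1|$ is supported in a compact subset of $[s,\sqrt\beta)$, the power of the stable peak procedure tends to one along the subsequence. The power of every separable rule with mFDR at a fixed level below one tends to zero.*

Part (i) gives a precise sense in which the marginal rule is optimal. Condition (8) always holds when $\tau\ge\beta$, however strong the correlations are. At the other extreme, when the range is bounded, the penalty in (5) disappears.

**Corollary 3.** *Assume* (A) *and* (B), *and let $\Sigma_{ij}=0$ for $|i-j|>B$, with $B$ fixed. For every $\varepsilon>0$ the stable peak procedure has*
$$
\mathrm{Pow}\ge\bar H\Big(\max_i\sqrt{\beta/\Omega_{ii}}+\varepsilon\Big)-o(1).
$$
*If also $\max_i\Omega_{ii}-\min_i\Omega_{ii}\to0$ and $\bar H$ is continuous, its power is at least that of the joint oracle, at any fixed mFDR level below one, minus $o(1)$.*

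## 5. DISCUSSION

Under (A)–(D), the cost of not knowing where the correlations lie is an $\ell_1$ penalty on the regression of each statistic on the others. The size of the penalty is set by the range of dependence. Three limitations should be noted.

First, (D) cannot be dropped from Theorem 2. Take independent equicorrelated blocks with $0<\rho<\min(1,\sqrt{\tau/\beta})$, so that every $s_O$ equals $\sqrt\beta$. After relabeling, the noise in a block is $\pm\sqrt\rho F+\sqrt{1-\rho}\,\zeta_j$, with $F$ and the $\zeta_j$ independent standard normal. Reject $i$ if $|X_i|>\{\sqrt{\beta(1-\rho)}+\varepsilon\}L$ and the median of $|X_j|$ over its block is at most $\sqrt L$. Given $|F|>2\sqrt L$, the second requirement has probability at most $e^{-cm^\tau}$. Hence $EV=o(mp)$, and the rule attains the smaller boundary $\sqrt{\beta(1-\rho)}$. We do not know the boundary for general unbounded spectra.

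Second, if the blocks have different boundaries and their order is known, the oracle of Theorem 1 uses a separate threshold in each block. Theorem 4 guarantees only the pooled boundary $s_*$.

Third, the power results are first-order asymptotics. The constants in (7) are conservative, and we make no claim about power at moderate $m$. The gain also depends on the signals being scattered, as in (A). Where signals occur in clusters, as marginal association signals do under linkage disequilibrium, Theorem 3 still applies but Theorem 4 does not.

## APPENDIX A. PROOFS

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $q(t)=2\{1-\Phi(t)\}$, so that $q(t)\le e^{-t^2/2}$ for $t\ge0$. The vectors $e_i$ form the standard basis, and $y_{-i}=y-y_ie_i$. Constants $C$ may change from line to line and do not depend on $m$ or on the indices.

**Lemma 1.** *Assume* (B).

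(a) *The function $D_i$ is continuous, $s\le D_i(s)\le s\sqrt{\Omega_{ii}}\le s/\sqrt\kappa$, and $D_i(s+\varepsilon)\ge D_i(s)+\varepsilon$. If $s\rho_i\le\sqrt\tau$, then $D_i(s)=s$.*

(b) *Let $0<s\le1$, let $x$ attain* (3), *and put $y=\Omega x$ and $D=D_i(s)$. Then*
$$
D^2=\|y\|_\Sigma^2=sy_i-\sqrt\tau\|y_{-i}\|_1,\qquad y_i\ge D,\qquad \|y\|_1\le C_1:=\kappa^{-1}(1+\tau^{-1/2}).
$$

*Proof.* The Cauchy–Schwarz inequality gives $x_i\le\|e_i\|_\Sigma\|x\|_\Omega=\|x\|_\Omega$. The vector $se_i$ is always feasible in (3). The vector $s\Sigma e_i$ has norm $s$ and is feasible if $s\rho_i\le\sqrt\tau$. The function $D_i$ is convex and vanishes at zero, so it is superadditive. These facts prove (a).

At the minimizer, the first-order conditions give $x_jy_j=-\sqrt\tau|y_j|$ for $j\ne i$. Since $D^2=x^{\mathrm T}y=y^{\mathrm T}\Sigma y$, the identity in (b) follows, and hence $y_i\ge D^2/s\ge D$. Finally, $y_i\le\|y\|_2\le D/\sqrt\kappa\le1/\kappa$ and $\sqrt\tau\|y_{-i}\|_1\le y_i$. □

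*Proof of Proposition 1.* We have $D_i(s_i)=\sqrt\beta$, so the bounds follow from Lemma 1(a). Take $x$ and $y$ as in Lemma 1(b), with $s=s_i$. For any $b$ with $b_i=0$,
$$
s_i-\sqrt\tau\|b\|_1\le(e_i-b)^{\mathrm T}x\le\sqrt\beta\,\|e_i-b\|_\Sigma .
$$
For $b=-y_{-i}/y_i$, both outer terms equal $\beta/y_i$. □

Theorems 1 and 4 both rest on the next lemma.

**Lemma 2.** *Assume* (A)–(C) *and fix $0<\varepsilon<1/4$. There are $\eta\in(0,\varepsilon/4)$ and $k\in\mathbb N$, depending only on $\varepsilon,\beta,\tau,\kappa$, for which the following holds. Put*
$$
h=\lceil\eta L\rceil,\qquad t_O=\lceil(s_O+2\varepsilon)L\rceil,\qquad u=\lceil(\sqrt\tau+\eta)L\rceil .
$$
*Let $w=0$ if $\tau\ge\beta$, and otherwise let $w$ be the least power of two above $6km^\tau$. Then, uniformly in $\Sigma$ and in the nonempty set $O$:*

(a) $\sum_{i\in O}\mathrm{pr}\{\theta_i=0,\ i\in\mathcal R(t_O-2h,u+2h,w)\}=o(|O|p)$;

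(b) $\mathrm{pr}\{i\notin\mathcal R(t_O,u,w)\mid\theta_i=1,\xi_i\}\to0$, *uniformly over $i\in O$ and $|\xi_i|>s_O+3\varepsilon$.*

*Proof.* For large $m$ we have $t_O-2h\ge(s_O+\varepsilon)L$ and $u+2h\le(\sqrt\tau+4\eta)L$. If $\tau\ge\beta$, then $s_O=\sqrt\beta$ and both claims follow from the normal tail bound. Suppose that $\tau<\beta$.

The probability in (b) is at most
$$
q(\varepsilon L-1)+2wp+2w\,m^{-(\sqrt\tau+\eta)^2},
$$
which tends to zero because $w=O(m^\tau)$.

For (a), fix $i\in O$ and take $D$ and $y$ from Lemma 1(b), with $s=s_O$. Then $\sqrt{\kappa\beta}\le D\le1/\sqrt\kappa$. We first replace $y$ by a sparse vector, using Maurey's sampling argument [23].

If $y_{-i}\neq0$, consider the random vector equal to $\|y_{-i}\|_1\mathrm{sign}(y_j)e_j$ with probability $|y_j|/\|y_{-i}\|_1$, for $j\ne i$. It has mean $y_{-i}$ and $\Sigma$-norm at most $C_1$. The average of $k$ independent copies therefore has mean squared $\Sigma$-distance at most $C_1^2/k$ from $y_{-i}$. So in all cases there is a vector $y'$, with at most $k$ nonzero coordinates other than $i$, such that
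$$
y'_i=y_i,\qquad\|y'_{-i}\|_1\le\|y_{-i}\|_1,\qquad\|y'\|_\Sigma\le D+C_1/\sqrt k. \tag{9}
$$
Join two points $j,l$ of the support of $y'$ when $\Sigma_{jl}\ne0$, and delete all connected components except that of $i$. This preserves (9), because different components are uncorrelated. By (C), the remaining support is within distance $6km^\tau\le w$ of $i$.

Suppose that $i\in\mathcal R(t_O-2h,u+2h,w)$ and that $\theta$ vanishes on the support of $y'$. By Lemma 1(b),
$$
|y'^{\mathrm T}Z|/L\ge y_i(s_O+\varepsilon)-(\sqrt\tau+4\eta)\|y_{-i}\|_1\ge D^2+D\varepsilon-4C_1\eta .
$$
Choose $\eta$ small and $k$ large so that the right side is at least $(D+\varepsilon/2)(D+C_1/\sqrt k)$ for all $D\in[\sqrt{\kappa\beta},1/\sqrt\kappa]$. By (9), this event has probability at most $m^{-(D+\varepsilon/2)^2}$.

The only other possibility for a null peak at $i$ is that $|Z_i|>\varepsilon L$ and one of the other support points is non-null. This has probability at most $kp\,m^{-\varepsilon^2}$. Summing over $i\in O$ and using (4) bounds the sum in (a) by $(1+k)|O|p\,m^{-\varepsilon^2/4}$. □

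*Proof of Theorem 1.* We may assume that $\varepsilon<3/4$. Apply Lemma 2, with $\varepsilon/3$ in place of $\varepsilon$, to each orbit and each $\Sigma_g$. Part (a) bounds $EV$, since $\mathcal R(t_O,u,w)\subset\mathcal R(t_O-2h,u+2h,w)$. Part (b) gives the power. □

For Theorem 2 we must show that echoes below $\sqrt\tau L$ are hidden from every test. The first step is that they barely change the sorted absolute values in a block.

For $z\in\mathbb R^n$, let $\pi_z$ be the empirical law of $|z_1|,\dots,|z_n|$. Let $d(z,z')$ be the minimum of $\|z-gz'\|_2$ over signed permutations $g$. Then $d(z,z')^2=nW_2^2(\pi_z,\pi_{z'})$, where $W_2$ is the quadratic Wasserstein distance. For independent centered normal variables, the rate in the following lemma is known [7].

**Lemma 3.** *Let $n\ge16$ and $T=\sqrt{2\log n}$. Let $\gamma_n$ be the law of $|\mathrm N(0,1)|$ conditioned on $[0,T]$. Let $Y\sim\mathrm N(0,\Gamma)$ in $\mathbb R^n$, with $\Gamma_{jj}=1$ and $\lambda_{\max}(\Gamma)\le K_0$. If $\|v\|_\infty\le T$ and $\|v\|_2^2\le C_0T^2$, then*
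$$
nEW_2^2(\pi_{Y+v},\gamma_n)\le C\log\log n,
$$
*where $C$ depends only on $K_0$ and $C_0$.*

*Proof.* Put $A_j=|Y_j+v_j|$ and $N(t)=\#\{j:A_j>t\}$.

*Step 1: a transport inequality.* For any probability measure $\pi$ on $[0,T]$,
$$
W_2^2(\pi,\gamma_n)\le4\int_0^T\frac{\{\pi(t,T]-\gamma_n(t,T]\}^2}{\varphi(t)}\,dt. \tag{10}
$$
This is a one-dimensional case of an inequality in [22], and we include a proof. Let $S$ be the nondecreasing map carrying $\gamma_n$ to $\pi$. Then $\{S(x)-x\}^2$ is twice the integral of $|S(x)-t|$ over $t$ between $x$ and $S(x)$. For such $t$, monotonicity gives $|S(x)-t|\le|S(t)-t|$.

For fixed $t$, the set of $x$ for which $t$ is strictly between $x$ and $S(x)$ has $\gamma_n$-measure at most $|\pi(t,T]-\gamma_n(t,T]|$. This is because $\{x>t\}$ and $\{S(x)>t\}$ are nested. Thus
$$
\int\{S(x)-x\}^2d\gamma_n(x)\le2\int_0^T|S(t)-t|\,\big|\pi(t,T]-\gamma_n(t,T]\big|\,dt .
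$$
The density of $\gamma_n$ is at least $\varphi$ on $[0,T]$, so the Cauchy–Schwarz inequality gives (10).

*Step 2: the variance of $N(t)$.* Expand $\mathrm I(A_j>t)$ in orthonormal Hermite polynomials of $Y_j$, and let $c_r\in\mathbb R^n$ collect the coefficients of degree $r$. Then $\mathrm{var}\,N(t)=\sum_{r\ge1}c_r^{\mathrm T}\Gamma^{\circ r}c_r$, where $\circ$ is the entrywise product. The matrix
$$
K_0I-\Gamma^{\circ r}=(K_0I-\Gamma)\circ\Gamma^{\circ(r-1)}
$$
is positive semidefinite by the Schur product theorem. Hence $\mathrm{var}\,N(t)\le K_0\sum_{r\ge1}\|c_r\|_2^2\le K_0EN(t)$.

*Step 3: the mean of $N(t)$.* Call $j$ large if $|v_j|>T/2$. There are at most $4C_0$ large indices. For any other $j$ and any $t\ge0$, Taylor's formula gives
$$
|\mathrm{pr}(A_j>t)-q(t)|\le v_j^2\sup_{|z-t|\le T/2}|\varphi'(z)|\le v_j^2(t+T)e^{-(t-T/2)_+^2/2}. \tag{11}
$$
Also $|q(t)-\gamma_n(t,T]|\le q(T)\le1/n$ for $0\le t\le T$. Together with Step 2, this shows that on $[0,T]$,
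$$
E\{N(t)-n\gamma_n(t,T]\}^2\le C\big\{nq(t)+1+T^6e^{-(t-T/2)_+^2}\big\}.
$$

*Step 4: integration.* Let $\pi$ be the empirical law of the $A_j\wedge T$. By (10),
$$
nEW_2^2(\pi,\gamma_n)\le C\int_0^T\frac{q(t)}{\varphi(t)}dt+\frac Cn\int_0^Te^{t^2/2}dt+\frac{CT^6}n\int_0^Te^{t^2/2-(t-T/2)_+^2}dt .
$$
The first term is $O(\log T)$ by the Mills ratio bound. The second is $O(1/T)$, since $e^{t^2/2}/n\le e^{-T(T-t)/2}$. The third is $O(T^7n^{-1/2})$, since the exponent is at most $T^2/4$.

It remains to bound $nW_2^2(\pi_{Y+v},\pi)\le\sum_j(A_j-T)_+^2$. A large index contributes at most $EY_j^2=1$ in expectation, because $|v_j|\le T$. By (11), the other indices contribute at most
$$
\int_T^\infty2(t-T)\big\{nq(t)+C_0T^2(t+T)e^{-(t-T/2)^2/2}\big\}dt\le2+CT^3n^{-1/4}.
$$
The triangle inequality for $W_2$ completes the proof. □

The second step turns closeness of sorted values into a bound on all tests. Assumption (B) enters here by supplying an independent normal component in the noise.

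**Lemma 4.** *Assume* (B)–(D), *and let $W=gZ$, with $g$ uniform on $\mathcal G$ and independent of $Z$. Fix $\varepsilon,\gamma>0$. For all large $m$, the following holds for every orbit $O$, every $i\in O$, every $|s|\le s_O-\varepsilon$ and every measurable $\psi:\mathbb R^m\to[0,1]$:*
$$
E\psi(W+sLe_i)\ge\gamma\quad\Longrightarrow\quad E\psi(W)\ge p\,m^{\varepsilon^2/2}.
$$

*Proof.* Since $W$ and $-W$ have the same law, we may assume that $s\ge0$. For $j\in O$, let $g_j$ be uniform on $\{g\in\mathcal G:ge_j=e_i\}$ and independent of $Z$. Conditioning on $g^{-1}e_i$ and using the symmetry of $Z$ gives
$$
E\psi(W)=\frac1{|O|}\sum_{j\in O}E\psi(g_jZ). \tag{12}
$$
Fix $j\in O$ and let $x$ attain the minimum defining $D_j(s)$. Put $\nu=L^{-1/2}$ and $\tilde x=(1-\nu)x+\nu se_j$. Then
$$
\tilde x_j=s,\qquad\|\tilde x_{-j}\|_\infty\le(1-\nu)\sqrt\tau,\qquad\|\tilde x\|_\Omega\le D_j(s)+\nu/\sqrt\kappa .
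$$
We will show that the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}\big\{W+sLe_i\ \big\|\ g_j(Z+L\tilde x)\big\}\le CL^{3/2}\sqrt{\log\log m}=o(\log m). \tag{13}
$$

*Step 1: the size of $x$.* By Lemma 1, $x=\Sigma y$ with $\|y\|_1\le C_1$; if $s=0$, take $y=0$. Each column of $\Sigma$ meets at most three blocks and has Euclidean norm at most $K$. Writing $x_I$ for the restriction of $x$ to a block $I$, we get
$$
\|x\|_2\le\sum_I\|x_I\|_2\le3KC_1. \tag{14}
$$

*Step 2: reduction to a coupling.* For large $m$ we have $\nu<\kappa/2$. Write $Z=Y+\sqrt\nu\,\zeta$, with $Y\sim\mathrm N(0,\Sigma-\nu I)$ and $\zeta$ an independent standard normal vector. Put $Y'=Y+L\tilde x$. Signed permutations preserve the law of $\zeta$. The two laws in (13) are therefore obtained by adding independent $\mathrm N(0,\nu I)$ noise to
$$
U=gY+sLe_i\qquad\text{and}\qquad U'=g_jY' .
$$
By joint convexity, the divergence is at most $E\|U-U'\|_2^2/(2\nu)$ for any coupling of $U$ and $U'$. This standard bound is discussed for permutation mixtures in [14, Section 2.1].

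*Step 3: the coupling.* Given $g$, define $l$ by $ge_l=\pm e_i$. Let $J$ and $J'$ be the blocks containing $j$ and $l$. They coincide if $\mathcal G=\mathcal G_1$. Construct $g'\in\mathcal G$ from $(g,Y)$ as follows.

- It sends $J$ to the block of $i$, with $g'e_j=e_i$.
- If $J\ne J'$, it sends $J'$ to the block $g(J)$.
- It sends every other block $I$ to $g(I)$.

Subject to these requirements, choose the order and signs within blocks to minimize $\|U-g'Y'\|_2$, breaking ties in a fixed way. The shifts $sL$ cancel at coordinate $i$, so
$$
\begin{aligned}
\|U-g'Y'\|_2^2={}&(\pm Y_l-Y_j)^2+d(Y_{J'\setminus\{l\}},Y'_{J\setminus\{j\}})^2\\
&+\mathrm I(J\ne J')\,d(Y_J,Y'_{J'})^2+\sum_{I\ne J,J'}d(Y_I,Y'_I)^2 .
\end{aligned}
$$

Condition on $g$, and divide each argument of $d$ by $\sqrt{1-\nu}$. The result is a normal vector of length $n\in[m^\tau-1,3m^\tau]$, with unit variances and covariance eigenvalues at most $2K$. The coordinate $Y'_j$ never occurs. The mean thus has sup-norm at most $\sqrt{2(1-\nu)\tau\log m}$, which is at most $\sqrt{2\log n}$ for large $m$. Its squared Euclidean norm is $O(\log n)$ by (14).

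Lemma 3 and the triangle inequality now bound the expectation of each $d^2$ by $\Delta=C\log\log m$. For $I\ne J,J'$ we also have $d(Y_I,Y'_I)\le L\|x_I\|_2$. Using $\min(a^2,b^2)\le ab$ and (14),
$$
E\|U-g'Y'\|_2^2\le4+2\Delta+L\sqrt\Delta\sum_I\|x_I\|_2\le CL\sqrt{\log\log m}.
$$

Finally, let $r$ be uniform on $\{r\in\mathcal G:re_i=e_i\}$ and independent of $(g,Y)$. Then $rU$ has the law of $U$. Given $(g,Y)$, the element $rg'$ has the law of $g_j$, so $rg'Y'$ has the law of $U'$. Since $r$ is an isometry, the coupling $(rU,rg'Y')$ and Step 2 prove (13).

*Step 4: two changes of measure.* Let $a_j=E\psi\{g_j(Z+L\tilde x)\}$. By the data processing inequality, the divergence in (13) is at least $\gamma\log(1/a_j)-\log2$. Hence $a_j\ge m^{-o(1)}$ and $\Phi^{-1}(a_j)\ge-o(L)$. Apply the Neyman–Pearson lemma to the test $z\mapsto E\psi(g_jz)$ of $\mathrm N(0,\Sigma)$ against $\mathrm N(L\tilde x,\Sigma)$. It gives
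$$
E\psi(g_jZ)\ge\Phi\{\Phi^{-1}(a_j)-L\|\tilde x\|_\Omega\}\ge m^{-D_j(s)^2-o(1)}. \tag{15}
$$
All error terms are uniform in $i$, $j$, $s$ and $\psi$. By Lemma 1(a), $D_j(s)^2\le D_j(s_O)^2-\varepsilon^2$. Substituting (15) into (12) and using (4) gives $E\psi(W)\ge p\,m^{\varepsilon^2-o(1)}$. □

*Proof of Theorem 2.* Averaging over $g$ amounts to working in the model $X=\mu+W$. Call a signal at $i\in O$ weak if $|\xi_i|\le s_O-\varepsilon$, and strong otherwise. Let $N_{\mathrm w}$ be the number of weak signals that the rule rejects.

Let $\delta_i$ be the $i$th decision and put $\psi_i(z)=E\delta_i(z+\mu_{-i})$. Since $\mu_i$, $\mu_{-i}$ and $W$ are independent, $EV=(1-p)\sum_iE\psi_i(W)$. For $|s|\le s_O-\varepsilon$, Lemma 4 gives
$$
E\psi_i(W+sLe_i)\le\gamma+p^{-1}m^{-\varepsilon^2/2}E\psi_i(W).
$$
Integrating against $pH(ds)$ over this range and summing over $i$, we obtain
$$
EN_{\mathrm w}\le\gamma mp+m^{-\varepsilon^2/2}EV/(1-p).
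$$
Since $\gamma$ is arbitrary,
$$
EV=O(mp)\quad\Longrightarrow\quad EN_{\mathrm w}=o(mp). \tag{16}
$$
The expected number of strong signals is $mp\,\Pi(-\varepsilon)$. Under the hypothesis of (i), $EV\le\alpha mp/(1-\alpha)$, and (i) follows.

For (ii), fix $A>1$ and let $\mathcal E=\{R>Amp\}$. Apply (16) to the rule that agrees with the given one off $\mathcal E$ and rejects nothing on $\mathcal E$. This gives $E\{N_{\mathrm w}\mathrm I(\mathcal E^c)\}=o(mp)$.

The number $N_1$ of signals and the number of strong signals are sums of independent indicators. Each has variance at most $mp$, and $mp\to\infty$. Therefore
$$
\overline{\mathrm{Pow}}\le\mathrm{pr}(\mathcal E)+\Pi(-\varepsilon)\{1-\mathrm{pr}(\mathcal E)\}+o(1).
$$
On $\mathcal E$ we have $V/R\ge1-N_1/(Amp)$, so $\mathrm{pr}(\mathcal E)\le\overline{\mathrm{FDR}}+1/A$. Letting $A\to\infty$ after $m\to\infty$ proves (ii). □

*Proof of Theorem 3.* Fix a quadruple. For $k=0,1,2$, let $\mathcal R_k(x)$ be the set $\mathcal R(t-kh,u+kh,w)$ computed from the data vector $x$, and let $M_k(x)$ be its size. If $\|v\|_\infty\le h$, then
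$$
\mathcal R_0(x+v)\subset\mathcal R_1(x)\subset\mathcal R_2(x+v). \tag{17}
$$
Take a null index $i$ and a sign $\sigma\in\{-1,1\}$, and put
$$
v=\sigma h\Sigma e_i,\qquad\Psi(x)=\frac{\mathrm I\{i\in\mathcal R_0(x),\ \sigma x_i>0\}}{M_2(x)}.
$$
Then $\|v\|_\infty=h$, because $\Sigma$ is a correlation matrix. Since $X_i=Z_i$, exponential tilting gives
$$
E\{\Psi(X)e^{\sigma hX_i-h^2/2}\}=E\Psi(X+v),
$$
even when $\Sigma$ is singular. If $\Psi(X)>0$, then $\sigma X_i>t$. If $\Psi(X+v)>0$, then $\sigma X_i>t-h\ge0$. With (17), it follows that
$$
e^{ht-h^2/2}E\Psi(X)\le E\frac{\mathrm I\{i\in\mathcal R_1(X),\ \sigma X_i>0\}}{M_1(X)} .
$$
Summed over $\sigma$ and the null indices, the right sides total at most one. If $V_0$ is the number of nulls in $\mathcal R_0(X)$, we conclude that
$$
E\{V_0/M_2(X)\}\le e^{-ht+h^2/2}.
$$
By (7), this gives $E\{\mathrm I(\text{stable})V_0/M_0(X)\}\le\alpha/Q$. The false discovery proportion of a union is at most the sum of those of its members. Summing over the $Q$ quadruples completes the proof. □

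*Proof of Theorem 4.* It suffices to treat an arbitrary sequence of covariances, and to prove the bound with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/4$. Passing to a subsequence, assume that $\bar H(s_*+3\varepsilon)\to c$. If $c=0$ there is nothing to prove.

Let $c>0$, and take $(h,t,u,w)$ from Lemma 2 with $O=\{1,\dots,m\}$. This quadruple belongs to the grid for large $m$. By Lemma 2(b), the law of large numbers and Markov's inequality, $\mathcal R(t,u,w)$ contains at least $\{c-o_P(1)\}mp$ signals. By Lemma 2(a),
$$
EM(t-2h,u+2h,w)\le\{1+o(1)\}mp.
$$
Thus $M(t-2h,u+2h,w)/M(t,u,w)$ is bounded in probability. On the other hand,
$$
Q\,e^{-ht+h^2/2}/\alpha\le Q\,m^{-\eta^2}/\alpha\to0 .
$$
The quadruple is therefore stable with probability tending to one, and $\liminf\mathrm{Pow}\ge c$. □

*Proof of Corollary 1.* By (4), $s_*$ lies between the smallest and the largest $s_O$ over the orbits. Since $\bar H$ is uniformly continuous, $\limsup_m|\Pi(-\varepsilon)-\bar H(s_*)|\to0$ as $\varepsilon\to0$. Now apply Theorems 2–4. □

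*Proof of Corollary 2.* Put $\lambda=\sqrt{\tau/\beta}$. Suppose that (8) holds. For $0<\varepsilon<\beta$, let
$$
s=\min\{\sqrt\tau/(\lambda+\varepsilon),\sqrt{\beta-\varepsilon}\}.
$$
By Lemma 1(a), $D_i(s)=s$ for at least $m^{1-\varepsilon}$ indices. The average of $m^{-D_i(s)^2}$ is then at least $m^{-\varepsilon-s^2}\ge m^{-\beta}$, so $s_*\ge s$. Letting $\varepsilon\to0$ shows that $s_*\to\sqrt\beta$. Theorem 2 gives (i).

Suppose instead that (8) fails for some $\varepsilon$, along a subsequence. For $j\neq i$, the form $\|x\|_\Omega^2$ is at least the corresponding form for the pair $(Z_i,Z_j)$, namely
$$
x_i^2+(x_j-\Sigma_{ij}x_i)^2/(1-\Sigma_{ij}^2).
$$
Hence $D_i(s)^2\ge s^2+(\rho_is-\sqrt\tau)_+^2$. Along the subsequence,
$$
\frac1m\sum_im^{-D_i(s)^2}\le m^{-s^2-\varepsilon}+m^{-s^2-\{(\lambda+\varepsilon)s-\sqrt\tau\}_+^2}.
$$
At $s=\sqrt\beta$ both exponents are strictly below $-\beta$, and by continuity the same holds at some $s_0<\sqrt\beta$. So $s_*<s_0$ eventually along the subsequence. Part (ii) follows, for any $s\in(s_0,\sqrt\beta)$, from Theorem 4 and the bound for separable rules in Section 4. □

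*Proof of Corollary 3.* Put $K_1=2B+1$, which is at least $\lambda_{\max}(\Sigma)$. Then
$$
\Omega=K_1^{-1}\sum_{r\ge0}(I-\Sigma/K_1)^r.
$$
The vector $(I-\Sigma/K_1)^re_i$ has at most $2rB+1$ nonzero entries and Euclidean norm at most $(1-\kappa/K_1)^r$. Hence $\|\Omega e_i\|_1\le C_2$, where $C_2$ depends only on $B$ and $\kappa$.

Take $b=e_i-\Omega e_i/\Omega_{ii}$ in (5). Since $\Omega_{ii}\ge1$, this gives $s_i\le\sqrt{\beta/\Omega_{ii}}+C_2\sqrt\tau$. Assumption (C) holds for every $\tau\in(0,1)$ once $m$ is large, and the procedure does not involve $\tau$. Theorem 4 with $\tau$ small proves the first claim.

For the second claim, let $|s|\le\sqrt{\beta/\Omega_{ii}}-\varepsilon$ and suppose that $E\psi(Z+sLe_i)\ge\gamma$. The Neyman–Pearson lemma gives
$$
E\psi(Z)\ge\Phi\{\Phi^{-1}(\gamma)-|s|L\sqrt{\Omega_{ii}}\}\ge p\,m^{\varepsilon^2-o(1)}.
$$
Use this in place of Lemma 4 in the proof of Theorem 2(i). It shows that any rule with mFDR at a fixed level below one, even a rule that knows $\Sigma$, has power at most
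$$
\frac1m\sum_i\bar H\big(\sqrt{\beta/\Omega_{ii}}-\varepsilon\big)+o(1).
$$
Compare this with the first claim and let $\varepsilon\to0$. □

## REFERENCES

[1] Abraham, K., Castillo, I. and Roquain, E. (2021). Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601.

[2] Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics* **11** 1983–2001.

[3] Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika* **98** 791–806.

[4] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* **57** 289–300.

[5] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* **29** 1165–1188.

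[6] Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics* **2** 963–992.

[7] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society* **261**.

[8] Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2018). Estimating minimum effect with outlier selection. arXiv:1809.08330.

[9] Chen, W., Wu, Y., Zheng, Z., Qi, T., Visscher, P. M., Zhu, Z. and Yang, J. (2021). Improved analyses of GWAS summary statistics by reducing data heterogeneity and errors. *Nature Communications* **12** 7117.

[10] Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. *Annals of Statistics* **37** 332–358.

[11] Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

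[12] Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* **50** 3091–3118.

[13] Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* **38** 1686–1732.

[14] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[15] Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society, Series B* **83** 133–155.

[16] Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* **40** 73–103.

[17] Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.

[18] Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

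[19] Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.

[20] Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

[21] Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

[22] Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations* **24** 1489–1501.

[23] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

[24] Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *Journal of the Royal Statistical Society, Series B* **66** 187–205.

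[25] Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association* **102** 901–912.

[26] Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface* **4** 417–430.
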